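\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\sa}{\sqrt{\alpha}}
\newcommand{\tK}{\tilde K}
\newcommand{\tG}{\tilde G}

\begin{document}

\title{\bf The Little-Hopfield model at small loading: spherical spin-glass
dynamics and the breakdown of the signal-to-noise analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel dynamics of the fully connected Little-Hopfield model is studied
for weak cues, at small loading $\alpha$ and any temperature $0<T<1$. It is
proved that on the time scale $\alpha^{-1/2}$ the exact dynamics converges to
the Cugliandolo-Kurchan equations for gradient flow in a spherical mixed
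$p$-spin glass. The overlap obeys a nonlinear Volterra equation built on the
response of this glass. Its blow-up gives the asymptotic retrieval time and a
sharp retrieval transition on that time scale. The signal-to-noise analysis is
shown to miss the transition altogether. At every sufficiently small fixed
loading it retrieves the pattern from every positive initial overlap, and so do
all its short-memory refinements that keep fewer than a constant times
$\alpha^{-1/2}$ steps. The true network has a positive critical overlap.
\end{abstract}

\section{Introduction}

Two methods are in common use for the dynamics of attractor networks with
extensively many patterns. The generating functional analysis (GFA)
\cite{GDM87,H89,C01} gives an exact single-site problem whose memory grows with
time. The signal-to-noise analysis (SNA) \cite{AM88,O95,PZ91,BJS98} gives
simpler recursions. Boll\'e, Busquets Blanco and Verbeiren \cite{BBV03} located
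the difference for the Little-Hopfield model: the most complete form of the SNA
follows from the GFA by discarding the response to all time steps but the last.
They introduced a hierarchy of such short-memory approximations and argued that
the SNA should be very good at small loading $\alpha$. Numerically it was
accurate on trajectories that retrieve and inaccurate on those that do not.

This leaves the central question open. A dynamical theory is needed mainly to
decide which cues lead to retrieval, so its accuracy matters most at the border
of the basin of attraction. That border has been studied through simulations
\cite{F88}, approximate closures \cite{AM88,O95,H89} and numerical solution of
the GFA equations (see \cite{Cl25} for recent work). The classical rigorous
results \cite{MPRV87,KP88} give retrieval from cues of fixed quality. As
remarked in \cite{LM24}, an analytic computation of the basins has been lacking
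for the standard model.

In this work we derive the exact dynamics near the border in the limit
$\alpha\to0$, and compare it with the SNA. The limit is singular. Each discarded
response is of order $\alpha$, but a cue near the border needs about
$\alpha^{-1/2}$ steps to succeed or fail, and during that time the discarded
terms add up to a leading contribution. We obtain two results.

First, the residual overlaps converge to the gradient flow of a spherical mixed
$p$-spin glass with an explicit mixture. The pattern is retrieved at the time
when a scalar equation driven by this flow blows up. This gives a sharp
transition, with its constant, and the retrieval time.

Second, at fixed small $\alpha$ the SNA has no basin boundary. It predicts
retrieval from arbitrarily faint cues, and no fixed order of the hierarchy of
\cite{BBV03} repairs this.

The limiting equations are those of \cite{CHS93,CK93}, proved for spherical
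models in \cite{BDG06}. The competition between a planted signal and a glassy
landscape is familiar from spiked tensor models \cite{SM19,BGJ20}. Those results
are not used in our proofs, which rest on the positivity of the response
functions. The auxiliary Lemma~\ref{lem:info} adapts the lower bound of
Celentano, Montanari and Wu \cite{CMW20} for first order methods.

Section 2 defines the model and states the results. Section 3 derives estimates
valid for all times, and Section 4 refines them for weak signals. Section 5
treats the limit of the GFA and Section 6 the short-memory approximations.
Section 7 lists what remains open.

\section{The Little-Hopfield model and its effective dynamics}

\subsection{The model}

Let $\xi_i^\mu=\pm1$, $i\le N$, $\mu\le p$, be independent and unbiased, with
$p/N\to\alpha$. Put $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$ and
$J_{ii}=0$. The parallel Glauber dynamics is
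\[
\sigma_i(t+1)=\sgn\Big(\sum_jJ_{ij}\sigma_j(t)+T\gamma_i(t)\Big),
\]
where the $\gamma_i(t)$ are independent with density $\frac12(1-\tanh^2\gamma)$.
Throughout, $0<T<1$ is fixed, $\beta=1/T$ and $g(h)=\tanh\beta h$. The positive
root of $m=g(m)$ is $m_\beta$.

The cue is random: the products $\xi_i^1\sigma_i(0)$ are independent of each
other and of the patterns, with mean $m_0\in[0,1]$. By a gauge transformation we
take $\xi^1_i=1$. The overlaps are $m_N^\mu(t)=N^{-1}\sum_i\xi_i^\mu\sigma_i(t)$.

\subsection{The effective local field}

Given a strictly lower triangular kernel $H$, put $K=(I-H)^{-1}$ and consider
the single-site process $\sigma(t+1)=\sgn(h(t)+T\gamma(t))$ with
\begin{equation}\label{eq:eff}
\begin{gathered}
h(t)=m(t)+z(t)+A(t),\\
z(t)=\sa\sum_{s\le t}K(t,s)\phi(s),\qquad
A(t)=\alpha\sum_{s<t}K(t,s)\sigma(s).
\end{gathered}
\end{equation}
Here $\sigma(0)$ has mean $m_0$, and $\phi$ is a centred Gaussian process with
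covariance $C$, independent of $\sigma(0)$ and $\gamma$. The order parameters are
determined step by step from
\[
m(t)=\av{\sigma(t)},\qquad C(t,s)=\av{\sigma(t)\sigma(s)},\qquad
G(t,s)=\frac{\partial\av{\sigma(t)}}{\partial\theta(s)},
\]
where $\theta(s)$ is a field added to $h(s)$ with all else fixed. Equation
(\ref{eq:eff}) is equivalent to the recursion of \cite{BBV03},
\[
h(t)=m(t)+\sum_{s<t}H(t,s)\big[h(s)-m(s)+\alpha\sigma(s)\big]+\sa\,\phi(t).
\]
The \emph{exact process}, which is the GFA, has $H=G$. The \emph{approximation
of order $k$} of \cite{BBV03} has
\begin{equation}\label{eq:k}
H(t+1,t)=\sum_{t-k<s\le t}G(t+1,s),\qquad H(t+1,s)=0\quad(s<t),
\end{equation}
with $m,C,G$ computed in the approximate process. The case $k=1$ is the SNA.

The following fact is standard. We include its reduction to a published theorem.

\begin{proposition}
For fixed $\alpha,t,s$ and $N\to\infty$, the quantities $m_N^1(t)$,
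$N^{-1}\sum_i\sigma_i(t)\sigma_i(s)$ and $\sum_{\mu>1}m_N^\mu(t)m_N^\mu(s)$
converge in probability to $m(t)$, $C(t,s)$ and $\av{z(t)z(s)}$ of the exact
process.
\end{proposition}

\begin{proof}
Let $X=(\xi_i^\mu/\sqrt N)_{i\le N,\,\mu>1}$. We use the state evolution theorem
for rectangular matrices with independent entries \cite[Section 2.3]{WZF24}.
Consider
\[
\phi^t=X^{\top}u^t-\sum_{s<t}b_{ts}v^s,\qquad
z^t=Xv^t-\sum_{s\le t}a_{ts}u^s,
\]
where $u^t=u_t(z^0,\dots,z^{t-1},\omega)$ and $v^t=v_t(\phi^0,\dots,\phi^t)$ are
Lipschitz functions applied componentwise. The $\omega_i$ are i.i.d.\ vectors
with an exponential moment, independent of $X$. Let $\phi(t)$ and $z(t)$ be
centred Gaussian, independent of $\omega$, with nonsingular covariances
$\av{u_tu_s}$ and $\alpha\av{v_tv_s}$. Take
$b_{ts}=\av{\partial u_t/\partial z(s)}$ and
$a_{ts}=\alpha\av{\partial v_t/\partial\phi(s)}$. The theorem states that the
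empirical laws of the components of $(z^0,\dots,z^t,\omega)$ and of
$(\phi^0,\dots,\phi^t)$ converge to these laws in Wasserstein-2 distance.

Replace $\sgn$ by $\tanh(\cdot/\delta)$ in the exact process. Take
$\omega=(\sigma(0),\gamma)$, $u_t=\sigma(t)$ and $v_t=\sum_sK(t,s)\phi(s)$. Then
$b=G$, $a=\alpha K$, $v^t=X^\top u^t$ and
\[
u^{t+1}=\tanh\big[(m(t)+XX^\top u^t-\alpha u^t+T\gamma(t))/\delta\big].
\]
For $\delta=0$ the matrix $C$ is nonsingular, since each spin receives fresh
thermal noise. Gaussian integration by parts expresses $G$ through
$\av{\sigma(t)z(s)}$. By induction on $t$, therefore, $m,C,G$ are continuous at
$\delta=0$, and the theorem applies for small $\delta$.

Finally, $\|X\|$ is bounded with high probability, and $h(t)+T\gamma(t)$ has a
density bounded uniformly in $\delta$. A second induction shows that
$N^{-1}\sum_i(u_i^t-\sigma_i(t))^2\to0$ as $N\to\infty$ and then $\delta\to0$.
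\end{proof}

\subsection{Results}

Let $\zeta,\zeta'$ be standard Gaussian variables with correlation $q$. Let
$r_*>0$ be the unique solution of $\av{g'(r_*\zeta)}=1$, and put
\[
\nu(q)=r_*^{-2}\av{g(r_*\zeta)g(r_*\zeta')},\qquad
b=-\tfrac13\av{g'''(r_*\zeta)}>0 .
\]
Then $\nu'(q)=\av{g'(r_*\zeta)g'(r_*\zeta')}$, and $\nu''$ is bounded. With
$\Sigma=\nu'(\cQ)\cR$, consider for $\tau\ge\tau'\ge0$ the equations
\begin{equation}\label{eq:CK}
\begin{aligned}
\partial_\tau\cR(\tau,\tau')&=-\mu(\tau)\cR(\tau,\tau')
 +\int_{\tau'}^\tau\Sigma(\tau,s)\cR(s,\tau')\,ds,\\
\partial_\tau\cQ(\tau,\tau')&=-\mu(\tau)\cQ(\tau,\tau')
 +\int_0^\tau\Sigma(\tau,s)\cQ(s,\tau')\,ds
 +\int_0^{\tau'}\nu(\cQ(\tau,s))\cR(\tau',s)\,ds,\\
\mu(\tau)&=\int_0^\tau\big[\Sigma(\tau,s)\cQ(\tau,s)
 +\nu(\cQ(\tau,s))\cR(\tau,s)\big]ds,
\end{aligned}
\end{equation}
with $\cQ$ symmetric and $\cQ(\tau,\tau)=\cR(\tau,\tau)=1$. They describe
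gradient flow from a random point in the spherical spin glass with covariance
function $\int_0^q\nu$. For $\kappa>0$ let $x$ solve
\begin{equation}\label{eq:x}
x(\tau)=\kappa r_*\sqrt{1-T^2}\;\cR(\tau,0)+b\int_0^\tau\cR(\tau,s)x(s)^3\,ds,
\end{equation}
and let $\tau_*(\kappa)\in(0,\infty]$ be its blow-up time.

We say that a process \emph{retrieves} if
$\limsup_{t\to\infty}|m(t)-m_\beta|\le B_0\alpha^{1/4}$, with $B_0=B_0(T)$ the
constant of Lemma~\ref{lem:end}. The retrieval time $t_{\rm ret}$ is the first
$t$ with $m(t)\ge m_\beta/2$.

\begin{theorem}\label{thm:1}
Equations (\ref{eq:CK}) have a unique global solution with values in $[0,1]$.
Consider the exact process with $m_0=\kappa\alpha^{3/4}$, and let $\alpha\to0$.
\begin{enumerate}
\item[(i)] If $0<\tau'<\tau<\tau_*(\kappa)$, $t=\lfloor\tau/\sa\rfloor$ and
$t'=\lfloor\tau'/\sa\rfloor$, then
\begin{gather*}
\alpha^{-1/4}m(t)\to x(\tau),\qquad K(t,t')\to\cR(\tau,\tau'),\\
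\av{z(t)z(t')}\to r_*^2\cQ(\tau,\tau'),\qquad
C(t,t')\to r_*^2\nu(\cQ(\tau,\tau')).
\end{gather*}
\item[(ii)] $\sa\,t_{\rm ret}\to\tau_*(\kappa)$. If $\tau_*(\kappa)<\infty$, the
process retrieves for all small $\alpha$.
\item[(iii)] There is $\kappa_c(T)\in[(2/9)^{1/4},\infty)$ such that
$\tau_*(\kappa)=\infty$ for $\kappa<\kappa_c$ and $\tau_*(\kappa)<\infty$ for
$\kappa>\kappa_c$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:2}
There are $\alpha_0,c_0>0$, depending only on $T$, with the following property.
For every $0<\alpha<\alpha_0$ and $1\le k\le c_0\alpha^{-1/2}$, the approximation
of order $k$ retrieves from every $m_0>0$. For the same $\alpha$, the exact
process has $m(t)\le\alpha^{1/4}$ for all $t$ whenever
$m_0\le\frac23\alpha^{3/4}$.
\end{theorem}

\section{Estimates valid at all times}

In Sections 3 and 4 the process is either exact or of order $k\le\alpha^{-1/2}$,
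and $\alpha$ is small. The letters $c$ and $B$ denote positive constants that may
change from line to line. In this section they depend only on $T$. We write
$\|Y\|=\av{Y^2}^{1/2}$ and
\[
m_t=m(t),\qquad r_t=\|z(t)\|,\qquad \rho_t=m_t/r_t,\qquad
a_t=\alpha\sum_{s<t}K(t,s).
\]
We also put $M(m,r)=\av{g(m+r\zeta)}$ and $U=\partial_mM$, with values $M_t,U_t$
at $(m_t,r_t)$.

\subsection{Positivity}

\begin{lemma}\label{lem:pos}
All entries of $m,C,G,H,K$ are nonnegative. For $u\le s\le t$,
\begin{gather*}
K(t,s)K(s,u)\le K(t,u),\qquad K(t,s)r_s\le r_t,\\
\alpha\sum_{v\le t}K(t,v)^2\le r_t^2,\qquad \|A(t)\|\le\sa\,r_t .
\end{gather*}
In particular $r_t\ge r_0=\sa$ and $|A(t)|\le a_t$.
\end{lemma}

\begin{proof}
Suppose nonnegativity holds up to time $t$. Then $\sigma(0),\dots,\sigma(t+1)$
are nondecreasing odd functions of $(\sigma(0),\gamma,m+z+\theta)$. Hence row
$t+1$ of $G$, and so of $H$ and $K$, is nonnegative. Comparison with zero signal
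and unbiased $\sigma(0)$ gives $m_{t+1}\ge0$.

A Gaussian vector with nonnegative covariances is associated: nondecreasing
functions of it are nonnegatively correlated \cite{P82}. This remains true after
adjoining independent variables. So $C(t+1,s)\ge m_{t+1}m_s\ge0$.

The entry $K(t,u)$ is a sum of products of entries of $H$ over increasing paths
from $u$ to $t$. Keeping the paths through $s$ gives the first inequality. The
others follow by discarding nonnegative terms from
$r_t^2=\alpha\sum_{u,v}K(t,u)C(u,v)K(t,v)$, using the first inequality for the
second.
\end{proof}

\subsection{The response function}

For $\lambda\in[0,1]$ define the $\lambda$-process by keeping $K$ and $z$, and
replacing the signal $m$ by $\lambda m$ and the initial mean by $\lambda m_0$.
Let $G^\lambda$ be its response, $\bar G=\int_0^1G^\lambda d\lambda$ and
$y_t=\lambda m_t+z(t)$. Put $d_t=0$ for the exact process and
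$d_t=\alpha\sum_{t-k<s<t}K(t,s)$ for order $k$. Lemma~\ref{lem:pos} gives
\begin{equation}\label{eq:d}
d_t\le\alpha^{1/4}r_t,\qquad d_t\le\alpha r_t\sum_{t-k<s<t}r_s^{-1}.
\end{equation}

\begin{lemma}\label{lem:resp}
For all $t$ we have $r_t\le2$ and $G(t+1,t)\ge c$. In the $\lambda$-process,
$G^\lambda(t+1,t)=\av{g'(h(t))}$ and $G^\lambda(t+1,t-1)=0$. For
$2\le t-s\le1/\alpha$,
\begin{align}
0\le G^\lambda(t+1,s)&\le B\alpha K(t,s+1),\label{eq:R1}\\
G^\lambda(t+1,s)&=\alpha K(t,s+1)
\big[\av{g'(y_t)g'(y_s)}+O(a_t+a_s+\alpha(t-s))\big].\label{eq:R2}
\end{align}
Moreover
\begin{gather}
m_{t+1}=\sum_{s\le t}\bar G(t+1,s)m_s+\epsilon_tm_0,\label{eq:m}\\
\|z(t+1)-\sa\,\phi(t+1)-U_tz(t)\|\le B(\sa+d_t)r_t,\label{eq:z}
\end{gather}
where $\epsilon_t\ge0$ for all $t$, and $\epsilon_t\le B\sa\,r_t$ for
$t\le1/\alpha$.
\end{lemma}

\begin{proof}
Assume $r_s\le2$ for $s\le t$. Then $\|h(s)\|\le5$, so
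$K(s+1,s)\ge G(s+1,s)=\av{g'(h(s))}\ge c$.

Fix $z$ and the spins before time $v$. Let $\Delta_v(u)$ be half the difference
between the conditional means of $\sigma(u)$ when $\sigma(v)$ is forced to $+1$
and to $-1$. Thus $\Delta_v(v)=1$, $\Delta_v(v+1)=0$ and
\[
G^\lambda(t+1,s)=\av{g'(h(s))\Delta_{s+1}(t+1)}.
\]
With common thermal noise the two forced trajectories are ordered. The mean value
theorem therefore gives, for $u>v$,
\[
\Delta_v(u+1)=\alpha\hat g_uK(u,v)S(u),\qquad
S(u)=\sum_{v\le w<u}\frac{K(u,w)\Delta_v(w)}{K(u,v)}\ge1,
\]
where $0\le\hat g_u\le\beta$ and $\hat g_u=g'(y_u)+O(a_u)$. By
Lemma~\ref{lem:pos}, $K(u,w)K(w-1,v)\le K(u,v)/K(w,w-1)$. Hence
$S(u)\le1+B\alpha\sum_{v<w<u}S(w)$, and $S(u)\le e^{B\alpha(u-v)}$. This proves
(\ref{eq:R1}) and (\ref{eq:R2}).

The mean of $\sigma(t+1)$ vanishes at $\lambda=0$. Integrating its
$\lambda$-derivative gives (\ref{eq:m}), with
$\epsilon_t=\int_0^1\av{\Delta_0(t+1)}d\lambda$. For $t\le1/\alpha$ this is at
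most $B\alpha K(t,0)\le B\sa\,r_t$.

Next, $z(t+1)-\sa\,\phi(t+1)=\sum_sH(t+1,s)z(s)$. In the exact process, Gaussian
integration by parts shows that this is the orthogonal projection of $g(h(t))$ on
the span of $z(0),\dots,z(t)$. The projection of $g(m_t+z(t))$ is $U_tz(t)$, and
the two functions differ in norm by at most $\beta\sa\,r_t$. For order $k$, we
have $G(t+1,t)=U_t+O(\sa)$, and by (\ref{eq:R1}) the other terms of (\ref{eq:k})
sum to $O(d_t)$. This proves (\ref{eq:z}).

Since $r_tU_t=\av{\zeta g(m_t+r_t\zeta)}\le1$, equations (\ref{eq:d}) and
(\ref{eq:z}) give $r_{t+1}\le2$. This closes the induction.
\end{proof}

\subsection{Completion of retrieval}

The following one-step bounds hold:
\begin{equation}\label{eq:one}
\begin{gathered}
|m_{t+1}-M_t|\le B\sa,\qquad m_{t+1}\ge M_t-B\sa\,m_t,\\
(U_t-B\sa)r_t\le r_{t+1}\le(U_t+B\sa+Bd_t)r_t+\sa .
\end{gathered}
\end{equation}
The first follows from $\|A(t)\|\le2\sa$. The last two follow from
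$r_{t+1}\ge G(t+1,t)r_t$ and (\ref{eq:z}). For the second, let $A^0$ be the
retarded term of the process with $\lambda=0$, coupled so that $A^0\le A$. The
pair $(z(t),A^0(t))$ is symmetric in law, so $\av{|A^0(t)|}\le2\|A(t)\|$ and
\[
m_{t+1}\ge\av{g(m_t+z(t)+A^0(t))}
=\frac12\int_{-m_t}^{m_t}\av{g'(u+z(t)+A^0(t))}du\ge M_t-B\sa\,m_t .
\]

Since $g''$ is odd and negative on $(0,\infty)$, we have $\partial_mU<0$ for
$m>0$ and $\partial_m^2U<0$ at $m=0$. By compactness,
\begin{equation}\label{eq:cubic}
U\ge c,\qquad M\ge mU+cm^3\qquad(0\le m\le1,\ 0\le r\le2).
\end{equation}
In particular $m_{t+1}\ge cm_t$ and $r_{t+1}\ge cr_t$.

Put $\beta_1=(1+\beta)/2$. Since $U(0,0)=\beta$, we can choose $\delta>0$ such
that $U_t\ge\beta_1$, and both $m_t$ and $r_t$ grow by a factor at least
$\beta_1$, whenever $m_t+r_t\le\delta$. Thus $m_t+r_t$ first exceeds $\delta$ at a
time $t_1\le B\log(1/\alpha)$, and stays above $c\delta$ afterwards. It follows
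that
\begin{equation}\label{eq:rlow}
r_t\ge c\min(1,\sa\,\beta_1^t),\qquad d_t\le B\sa,
\end{equation}
as long as $\rho_s\le1$ for $t_1\le s\le t$. The second bound uses (\ref{eq:d}).

\begin{lemma}\label{lem:end}
There are $L_0,B_0,B$ such that, if $\rho_t\ge L\alpha^{1/4}$ for some $t$ and
some $L\ge L_0$, then the process retrieves and
\[
t_{\rm ret}\le t+B\big(L^{-2}\alpha^{-1/2}+\log(1/\alpha)\big).
\]
\end{lemma}

\begin{proof}
Let $\bar r_s=r_s+\sa/(\beta_1-1)$, so that $r_s\le\bar r_s\le Br_s$. For $s<t_1$,
equations (\ref{eq:one})--(\ref{eq:rlow}) give
$\bar r_{s+1}\le(U_s+B\sa)\bar r_s$ and $m_{s+1}\ge(U_s-B\sa)m_s$. So if
$t\le t_1$, then $\rho_{t_1}\ge c\rho_t$.

From time $t_1$ until $\rho$ first exceeds $1$, the same equations give
\[
\rho_{s+1}\ge\rho_s(1+c\rho_s^2-B\sa).
\]
For large $L_0$, the quantity $\rho_s^{-2}$ therefore decreases by a constant at
each step from time $\max(t,t_1)$ until $\rho$ exceeds $1$. Within the stated
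time, $(m_s,r_s)$ reaches the compact set $\{c\le m\le1,\ 0\le r\le m\}$.

At all times $(m_s,r_s)$ follows the map $F=(M,rU)$ with error $O(\alpha^{1/4})$
per step. Along an orbit of $F$ from this compact set, $m+r$ is bounded below and
$m/r$ grows by a factor at least $1+cm^2$. Hence $r\to0$, and then
$m\to m_\beta$. At $(m_\beta,0)$ the derivative of $F$ is $g'(m_\beta)I$, with
$0<g'(m_\beta)<1$. By compactness, the perturbed orbit enters a fixed contracting
neighbourhood of this point in a bounded number of steps. It stays there, and its
limiting distance from the point is $O(\alpha^{1/4})$.
\end{proof}

\section{The dynamics for weak signals}

Fix $L$ and suppose that
\begin{equation}\label{eq:weak}
\rho_s\le L\alpha^{1/4}\qquad\text{for all }s\le t .
\end{equation}
Constants may now depend on $L$. All errors are uniform in $t$, $k$ and $m_0$.

By (\ref{eq:one}) and (\ref{eq:rlow}), $r_{s+1}=\av{\zeta g(r_s\zeta)}+O(\sa)$.
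The map $r\mapsto\av{\zeta g(r\zeta)}=r\av{g'(r\zeta)}$ is increasing and
strictly concave, with attracting fixed point $r_*$. Hence there is
$t_0=O(\log(1/\alpha))$ such that
\[
r_s=r_*+O(\sa)\qquad(t_0\le s\le t+1).
\]
We normalize all quantities by the noise amplitude:
\begin{gather*}
e_s=\frac{z(s)}{r_s},\qquad \psi_s=\frac{\phi(s)}{r_s},\qquad
Q(s,u)=\av{e_se_u},\qquad \tilde C(s,u)=\frac{C(s,u)}{r_sr_u},\\
\tK(s,u)=K(s,u)\frac{r_u}{r_s},\qquad w_s=\tK(s+1,s).
\end{gather*}
The kernels $\tilde H$, $\tG$ and $\tG^\lambda$ are normalized like $\tK$. By
Lemma~\ref{lem:pos}, both $Q$ and $\tK$ take values in $[0,1]$. The definition of
$z$ gives
\begin{equation}\label{eq:e}
\begin{gathered}
e_{t+1}=\sum_{s\le t}\tilde H(t+1,s)e_s+\sa\,\psi_{t+1},\\
\av{\psi_{t+1}e_s}=\sa\sum_{u\le s}\tK(s,u)\tilde C(t+1,u).
\end{gathered}
\end{equation}
From (\ref{eq:z}) and $G(s+1,s)=U_s+O(\sa)$ we obtain
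\begin{equation}\label{eq:slow}
\|e_{s+1}-e_s\|=O(\sa),\qquad 1-B\sa\le w_s\le1\qquad(t_0\le s\le t).
\end{equation}

\begin{lemma}\label{lem:loc}
Under (\ref{eq:weak}), $\tilde C(t+1,u)=O(1)$ for $u\le t$, and
\begin{equation}\label{eq:C}
\tilde C(t+1,u)=\nu(Q(t,u))+o(1)\qquad(t_0<u\le t).
\end{equation}
Suppose also that $a_s\le B\sa$ for $s\le t$, and fix $W$. For
$2\le t-s\le W\alpha^{-1/2}$ we have $\tG^\lambda(t+1,s)=O(\alpha)$, and if
$s\ge t_0$,
\begin{equation}\label{eq:G}
\tG^\lambda(t+1,s)=\alpha\tK(t,s+1)\,\nu'(Q(t,s+1))+o(\alpha).
\end{equation}
Finally, with the middle term read as zero when $m_t=0$,
\begin{equation}\label{eq:diag}
\bar G(t+1,t)=G(t+1,t)+\frac{M_t-m_tU_t}{m_t}+O(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Take first $\lambda=1$. For $1\le u\le t$, averaging over $\gamma(t)$ and using
$\|A(s)\|\le\sa\,r_s$ gives
\begin{align*}
C(t+1,u)&=\av{g(y_t)\sigma(u)}+O(\sa\,r_t)\\
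&=\av{g(y_t)g(y_{u-1})}+O(\sa\,r_t).
\end{align*}
For $u=0$ the leading term is $m_0\av{g(y_t)}$. Since $\|g(y_s)\|\le Br_s$,
$r_u\ge\sa$ and $r_{s+1}\ge cr_s$, we obtain $\tilde C=O(1)$. For $u>t_0$ we use
$m_s=o(1)$, $r_s=r_*+o(1)$ and (\ref{eq:slow}) to get (\ref{eq:C}). The claims on
$\tG^\lambda$ follow in the same way from (\ref{eq:R1}) and (\ref{eq:R2}).

For (\ref{eq:diag}), Taylor's formula gives
\[
G^\lambda(t+1,t)=U(\lambda m_t,r_t)
+\alpha\sum_{u<t}K(t,u)\av{g''(y_t)\sigma(u)}+O(\alpha).
\]
For $u\ge1$ the last average equals $\av{g''(y_t)g(y_{u-1})}+O(\sa)$. Its leading
term is even in $\lambda$, so it varies over $\lambda\in[0,1]$ by
$O(\max_{s\le t}m_s^2)=O(\sa)$. For $u=0$ the average is $O(m_0)$. The whole sum
thus varies by $O(a_t\sa)=O(\alpha)$. It remains to note that
$\int_0^1U(\lambda m,r)d\lambda=M/m$.
\end{proof}

\section{The small loading limit of the GFA}

In this section $H=G$ and $m_0=\kappa\alpha^{3/4}$, so that
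$\rho_0=\kappa\alpha^{1/4}$. Fix $\tau_0$ and $L>\kappa$, and consider times
$t\le\tau_0\alpha^{-1/2}$ at which (\ref{eq:weak}) holds. Constants may also
depend on $\tau_0$. Lemma~\ref{lem:pos} and (\ref{eq:rlow}) give
\[
a_t\le\alpha r_t\sum_{s<t}r_s^{-1}\le B\sa,
\]
so all of Lemma~\ref{lem:loc} applies. Dividing (\ref{eq:m}) by $r_{t+1}$ gives
\begin{equation}\label{eq:rho}
\rho_{t+1}=w_t\rho_t+\sum_{s<t}\rho_s\int_0^1\tG^\lambda(t+1,s)\,d\lambda
+\frac{M_t-m_tU_t}{r_{t+1}}+O(\alpha^{5/4}).
\end{equation}

\subsection{The first time steps}

Let $t<t_0$. In (\ref{eq:e}) we have $\tG(t+1,s)=O(\alpha)$ for $s<t$, and
$\av{\psi_{t+1}e_s}=O(\sa\,t_0)$. Taking norms gives
\[
w_t^2=1-\alpha/r_{t+1}^2+O(\alpha t_0).
\]
For fixed $t$, $G(t+1,t)\to\beta$. Since $w_t=G(t+1,t)r_t/r_{t+1}$, induction
gives
\[
r_t^2/\alpha\to S_t=1+\beta^2+\dots+\beta^{2t}.
\]
By (\ref{eq:rlow}), $\alpha/r_t^2\le B(\beta_1^{-2t}+\alpha)$. We may therefore
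pass to the limit in the product:
\[
\prod_{t<t_0}w_t^2\ \to\ \prod_{t\ge1}(1-S_t^{-1})
=\lim_{t\to\infty}\frac{\beta^{2t}}{S_t}=1-T^2 .
\]
Equation (\ref{eq:rho}) reads $\rho_{t+1}=w_t\rho_t+O(\alpha^{3/4})$. As
$w_t\le1$, condition (\ref{eq:weak}) persists up to time $t_0$, and
\begin{equation}\label{eq:init}
\alpha^{-1/4}\rho_{t_0}\to\kappa\sqrt{1-T^2}.
\end{equation}

\subsection{The spin-glass flow}

Let $t\ge t'\ge t_0$. The identity $K=I+GK$ and equation (\ref{eq:e}) give
\begin{equation}\label{eq:disc}
\begin{aligned}
\tK(t+1,t')&=w_t\tK(t,t')+\sum_{t'\le s<t}\tG(t+1,s)\tK(s,t'),\\
Q(t+1,t')&=w_tQ(t,t')+\sum_{s<t}\tG(t+1,s)Q(s,t')\\
&\qquad+\alpha\sum_{u\le t'}\tK(t',u)\tilde C(t+1,u).
\end{aligned}
\end{equation}
Put $t'=t$ in the second equation. Since $Q(t+1,t)=1-O(\alpha)$, equations
(\ref{eq:slow})--(\ref{eq:G}) yield
\[
1-w_t=\alpha\sum_{t_0<s\le t}\tK(t,s)
\big[\nu'(Q(t,s))Q(t,s)+\nu(Q(t,s))\big]+o(\sa).
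\]
In all these sums the times $s\le t_0$ contribute $O(\alpha t_0)=o(\sa)$.
Shifting a time index of $Q$, or the first index of $\tK$, by one changes the
value by $O(\sa)$. We can thus insert (\ref{eq:C}) and (\ref{eq:G}) into
(\ref{eq:disc}) and sum over $t$.

Put $t(\tau)=\max(t_0,\lfloor\tau/\sa\rfloor)$. It follows that the functions
$\tK(t(\tau),t(\tau'))$ and $Q(t(\tau),t(\tau'))$ satisfy (\ref{eq:CK}),
integrated from $\tau'$ to $\tau$, with a uniform error $o(1)$.

For kernels with values in $[0,1]$, the right-hand sides of (\ref{eq:CK}) are
Lipschitz in the supremum norm over times up to $\tau$. So the supremum distance
$D(\tau)$ between two such approximate solutions obeys
\[
D(\tau)\le o(1)+B\int_0^\tau D(s)\,ds,
\]
and tends to zero by Gronwall's inequality. For $m_0=0$ we have $m\equiv0$, and
(\ref{eq:weak}) holds for all $t$. The corresponding kernels form a Cauchy
family as $\alpha\to0$, which proves global existence for (\ref{eq:CK}). The same
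inequality proves uniqueness. It also proves convergence for every $\kappa$, as
long as (\ref{eq:weak}) holds.

For the signal, Taylor expansion gives $M_t-m_tU_t=(b+o(1))m_t^3$ for $t\ge t_0$.
By (\ref{eq:rho}) and (\ref{eq:init}), the function
$r_*\alpha^{-1/4}\rho_{t(\tau)}$ satisfies, with error $o(1)$, the integrated form
of
\begin{equation}\label{eq:xdot}
\dot x=-\mu x+\int_0^\tau\Sigma(\tau,s)x(s)\,ds+bx^3,\qquad
x(0)=\kappa r_*\sqrt{1-T^2}.
\end{equation}
By the first equation of (\ref{eq:CK}), variation of constants turns
(\ref{eq:xdot}) into (\ref{eq:x}).

Given $\tau_0<\tau_*(\kappa)$, choose $L>\kappa$ with
$r_*L>1+\sup_{[0,\tau_0]}x$. Gronwall's inequality gives convergence to $x$ up to
and including the first time at which (\ref{eq:weak}) fails. By the choice of
$L$, that time exceeds $\tau_0\alpha^{-1/2}$ for small $\alpha$. Together with
(\ref{eq:C}), this proves Theorem~\ref{thm:1}(i). It also gives
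$\liminf\sa\,t_{\rm ret}\ge\tau_*(\kappa)$.

If $\tau_*<\infty$, then for any $L\ge L_0$ there is $\tau<\tau_*$ with
$x(\tau)>2r_*L$. Lemma~\ref{lem:end} shows that the process retrieves, and that
$\limsup\sa\,t_{\rm ret}\le\tau_*+BL^{-2}$ with $B$ independent of $L$. Letting
$L\to\infty$ proves (ii).

\subsection{The retrieval transition}

Since $\cR\ge0$, the solution of (\ref{eq:x}) is nondecreasing in $\kappa$, and
$\tau_*$ is nonincreasing. Put $\kappa_c=\inf\{\kappa:\tau_*(\kappa)<\infty\}$.
Lemma~\ref{lem:end} at $t=0$, together with (ii), gives $\kappa_c\le L_0$. The
next lemma, again with (ii), gives $\kappa_c\ge(2/9)^{1/4}$ and completes the
proof of Theorem~\ref{thm:1}. It compares the dynamics with Bayes estimation, in
the manner of \cite{CMW20}.

\begin{lemma}\label{lem:info}
Let $\kappa<(2/9)^{1/4}$. For small $\alpha$ and $m_0\le\kappa\alpha^{3/4}$, the
exact process has $m(t)\le\alpha^{1/4}$ for all $t$.
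\end{lemma}

\begin{proof}
Let $D_t=\alpha KCK^\top$ be the covariance of $z=(z(0),\dots,z(t))$, and let
$\eta_t=m^\top D_t^{-1}m$, with $\eta_{-1}=0$. Put $\eta=\sqrt{\alpha/2}$. We show
by induction that $\eta_t\le\eta$.

Suppose this holds at time $t$. Let $Z=m^\top D_t^{-1}z+\sqrt{\eta-\eta_t}\,\zeta$
with $\zeta$ independent, so that $Z$ has variance $\eta$. Let $\xi$ be an
independent unbiased sign and $Y=\xi(\eta+Z)$. By oddness, the variables
$\xi\sigma(s)$, $s\le t+1$, are functions of the observations
$(\xi\sigma(0),\xi(m+z),\xi\gamma,Y)$. The conditional mean of $\xi$ given these
observations is
\[
\hat\xi=\tanh\big(Y+\xi\sigma(0)\operatorname{artanh}m_0\big).
\]
Write $q=\langle\hat\xi^2\rangle=\langle\xi\hat\xi\rangle$. For
$f=\sum_{s\le t+1}v_s\sigma(s)$, Gaussian integration by parts gives
\[
v^\top(I-G)m=\av{f(1-Z)}=\big\langle\xi f\,[(1+\eta)\hat\xi-Y]\big\rangle .
\]
Now $\alpha\eta_{t+1}=\sup_v[v^\top(I-G)m]^2/\|f\|^2$, while
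$\langle\hat\xi Y\rangle=\eta$ and $\av{Y^2}=\eta+\eta^2$. The Cauchy-Schwarz
inequality yields
\[
\alpha\eta_{t+1}\le(1+\eta)^2q-\eta(1+\eta),\qquad m_{t+1}^2\le q .
\]
With $u=\tanh(\eta+Z)$, averaging over $\sigma(0)$ gives
\[
q=\Big\langle u+m_0^2(1-u)\frac{1-u^2}{1-m_0^2u^2}\Big\rangle
\le\av u+m_0^2=\eta-\eta^2+\tfrac53\eta^3+m_0^2+O(\eta^4).
\]
Hence $\alpha\eta_{t+1}\le m_0^2+\frac23\eta^3+O(\alpha^2)$. This is at most
$\alpha\eta$ for small $\alpha$, because
$\alpha\eta-\frac23\eta^3=\frac{\sqrt2}3\alpha^{3/2}$ and
$\kappa^2<\frac{\sqrt2}3$. Finally, $q\le\sa$.
\end{proof}

\section{SNA versus GFA}

\subsection{The origin of the discrepancy}

A short-memory approximation removes the past from the propagation of the noise.
It does not remove the past from the propagation of the signal, because $m(t+1)$
is still an average over the whole single-site history. In the exact equations
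the kernel $\Sigma$ enters both $\mu$ and (\ref{eq:xdot}). After truncation it is
lost from $\mu$, and a small overlap then grows at a rate governed by
$\nu'-\nu$.

This difference is positive. The Hermite expansion of $g$ gives
$\nu(q)=\sum_{n\ {\rm odd}}\nu_nq^n$, with $\nu_n\ge0$ and $\nu_1=1$. Since $g$ is
not linear, $\nu_n>0$ for some $n\ge3$. Therefore
\begin{equation}\label{eq:gap}
\nu'(q)-\nu(q)=\sum_n\nu_nq^{n-1}(n-q)\ge c\qquad(0\le q\le1).
\end{equation}
To prove Theorem~\ref{thm:2} we must control this instability for unbounded times
at fixed $\alpha$.

\subsection{Absence of a basin boundary}

The statement about the exact process follows from Lemma~\ref{lem:info}, since
$2/3<(2/9)^{1/4}$.

Consider the approximation of order $k\le c_0\alpha^{-1/2}$, with $c_0\le1$ and
$m_0>0$. Then $\rho_t>0$ for all $t$. By Lemma~\ref{lem:end} it suffices to show
that $\rho_t$ exceeds $L_0\alpha^{1/4}$ at some time. Suppose it does not. Then
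Section 4 applies for all $t$, with $L=L_0$.

We first show that the memory decays. Multiplying (\ref{eq:e}) by $e_t$, averaging
and using (\ref{eq:slow}), we find for $t\ge t_0$
\begin{equation}\label{eq:w}
w_t=1-\alpha\sum_{u\le t}\tK(t,u)\tilde C(t+1,u)+O(\alpha).
\end{equation}
All terms of the sum are nonnegative. Let $t>t_0+\alpha^{-1/2}$ and
$t-u\le c\alpha^{-1/2}$, with $c$ small. By (\ref{eq:slow}), both
$\tK(t,u)=w_u\cdots w_{t-1}$ and $Q(t,u)$ are at least $\frac12$. Equations
(\ref{eq:C}) and (\ref{eq:w}) then give $w_t\le1-c\sa$. Since $w_t\le1$ always,
\begin{equation}\label{eq:decay}
\tK(t,u)\le Be^{-c\sa(t-u)}\qquad\text{for all }u\le t .
\end{equation}
With (\ref{eq:rlow}), this gives $a_t=\alpha r_t\sum_{u<t}\tK(t,u)/r_u\le B\sa$
for all $t$. All of Lemma~\ref{lem:loc} is now available at all times.

Fix $W\ge1$, put $n=\lfloor W\alpha^{-1/2}\rfloor$, and let $t>t_0+n+k$. Define
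the weights
\[
P_t(s)=\bar G(t+1,s)\,r_s/r_{t+1}\ge0 .
\]
By (\ref{eq:m}),
\begin{equation}\label{eq:ren}
\rho_{t+1}\ge\sum_{t-n\le s\le t}P_t(s)\rho_s .
\end{equation}
We show that these weights add up to more than one.

By (\ref{eq:k}) and (\ref{eq:R1}), $G(t+1,t)\ge H(t+1,t)-B\alpha k$. With
(\ref{eq:cubic}) and (\ref{eq:diag}), this gives $P_t(t)\ge w_t-B\alpha k$. We
evaluate $w_t$ from (\ref{eq:w}), using (\ref{eq:C}) for $u>t-n$ and
(\ref{eq:decay}) for the earlier times:
\[
P_t(t)\ge1-\alpha\sum_{t-n<u<t}\tK(t,u)\nu(Q(t,u))
-\sa\big(Bc_0+Be^{-cW}+o(1)\big).
\]
Here $B$ and $c$ do not depend on $W$ or $c_0$. For the remaining weights,
(\ref{eq:G}) gives
\[
\sum_{t-n\le s<t}P_t(s)=\alpha\sum_{t-n<u<t}\tK(t,u)\nu'(Q(t,u))+o(\sa).
\]
The last $c\alpha^{-1/2}$ values of $u$ already give
$\alpha\sum_u\tK(t,u)\ge c\sa$. Adding the two displays and using
(\ref{eq:gap}), we obtain
\[
\sum_{t-n\le s\le t}P_t(s)\ge1+\sa\big(c-Bc_0-Be^{-cW}-o(1)\big).
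\]
Choose $W$ large and $c_0$ small, and then $\alpha_0$ small. The right-hand side
is then at least $1+c'\sa$ with $c'>0$, and (\ref{eq:ren}) becomes
\[
\rho_{t+1}\ge(1+c'\sa)\min_{t-n\le s\le t}\rho_s
\qquad\text{for all }t>t_0+n+k .
\]
The minimum of $\rho$ over a block of $n+1$ consecutive times is positive, and it
grows by a factor at least $1+c'\sa$ from one block to the next. Hence $\rho_t$ is
unbounded. This contradiction proves Theorem~\ref{thm:2}. \qed

\section{Concluding remarks}

At small loading, a Little-Hopfield network given a weak cue relaxes like a
spherical mixed $p$-spin glass. The response of this glass, accumulated over
$\alpha^{-1/2}$ steps, decides whether and when the pattern is recovered.
Short-memory approximations discard exactly this part of the response. They
remain accurate for a fixed number of steps and a fixed cue as $\alpha\to0$, in
line with \cite{BBV03}, but they make the state of zero overlap unstable and so
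erase the boundary of the basin.

The results have three limitations. The limit $N\to\infty$ is taken first, as is
usual in both the GFA and the SNA. The temperature must be positive: at $T=0$ one
has $\nu(q)=\arcsin q$, and the kernel $\Sigma$ becomes singular. Finally, the
transition at $\kappa_c$ is proved to be sharp on the time scale $\alpha^{-1/2}$.
For $(2/9)^{1/4}\le\kappa<\kappa_c$ we have shown that
$\sa\,t_{\rm ret}\to\infty$, but not that $t_{\rm ret}=\infty$. Excluding
retrieval on longer time scales appears to require control of the aging regime of
(\ref{eq:CK}), and we leave it open.

\end{document}
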